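# Isotonic Distributional Regression under the Convex Order: Near-Minimax Rates for Bounded Outcomes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Isotonic distributional regression (IDR) learns conditional distributions that increase in the usual stochastic order, so it cannot describe a covariate that acts on spread alone. We study the estimator that minimizes the energy score, which is the CRPS in dimension one, subject to isotonicity in the convex, increasing convex or increasing concave order. The responses are independent and lie in a known compact subset of $\mathbb R^k$. No smoothness is assumed and no parameter is tuned. If the model holds and the largest antichain among the $n$ covariate values has $w$ elements, the mean excess score at the design points is $O(\{w\log(en/w)/n\}^{2/3})$. Under the convex order, the constant depends on the outcome set only through its diameter. For evenly spread covariates in $[0,1]^d$ with the componentwise order, the rate is $(\log n/n)^{2/(2d+1)}$. Up to logarithms, the second rate is minimax, and so is the first in the worst case over orders of width $w$. With a single covariate, these second-order constraints thus retain the $n^{-2/3}$ rate of IDR up to a logarithmic factor. We show that some logarithmic factor is unavoidable, and that under third-order dominance no estimator is uniformly faster than $n^{-1/2}$.

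## 1 Introduction

A principal reason for estimating a conditional distribution, rather than a conditional mean, is that covariates govern uncertainty as well as location. Forecast errors widen with lead time, asset returns become riskier with the holding period, and incomes grow more unequal with age. In such problems the direction of the effect is often known, while its functional form is not.

Henzi, Ziegel and Gneiting (2021) showed how qualitative knowledge can replace modelling and tuning. Their isotonic distributional regression (IDR) minimizes the continuous ranked probability score (CRPS) over conditional distributions that increase, in the usual stochastic order, along a partial order on the covariates. For a real-valued covariate, Mösching and Dümbgen (2020) give uniform rates under Hölder conditions, and Madrid Padilla et al. (2025) obtain an excess CRPS of order $n^{-2/3}$.

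Two distinct distributions with the same mean are never stochastically ordered, so pure changes in spread are beyond the reach of IDR. Henzi et al. (2021, Section 6) identify this limitation. They ask for versions of the method under other orders, and for notions of multivariate dominance under which estimation is efficient.

The standard order for spread is the convex order. It applies in any dimension, and it holds between successive marginals of any martingale. Its increasing variants allow location to change as well, and they include second-order stochastic dominance (Shaked and Shanthikumar, 2007).

In the extant literature, Rojo and El Barmi (2003) and El Barmi and Marchev (2009) estimate distributions under second-order dominance from one or two samples. The closest work to ours is Henzi (2023), who treats a real-valued outcome and a real-valued covariate. He applies isotonic regression to integrated distribution functions, restores convexity, differentiates, and proves uniform rates under smoothness conditions. Mösching and Dümbgen (2024) consider the likelihood ratio order, which is stronger than the stochastic order. Minimax theory for the CRPS and for multivariate scores is developed by Pic et al. (2023) and Kunkel et al. (2026). To our knowledge, the minimax rate of regression under the convex order has not been determined, even for one covariate and one outcome.

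The obstacle is that the problem no longer separates over thresholds. Under the convex order only the *integral* of the distribution function is monotone in the covariate. The probability of a fixed threshold event may rise and fall arbitrarily often. Recovering it amounts to differentiating a monotone quantity, which suggests a polynomial loss in the rate.

We show that for bounded outcomes and a totally ordered covariate there is no such loss. The direct analogue of IDR has excess score $O((\log n/n)^{2/3})$ without any smoothness assumption. Under the convex order, this holds for vector-valued outcomes with a constant that does not depend on their dimension. The bound extends to every partial order through its width, and it is stable under misspecification (Theorem 2.2).

With $d\ge2$ evenly spread covariates, the same estimator attains the minimax rate $n^{-2/(2d+1)}$ up to a logarithmic factor (Theorems 2.3 and 3.1). This is polynomially slower than the rate $n^{-1/d}$, up to logarithms, for an isotonic mean (Chatterjee et al., 2018; Han et al., 2019; Deng and Zhang, 2020).

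For illustration, let $Y_i=x_i\varepsilon_i$, where $x_i\in[0,1]$ and the $\varepsilon_i$ are independent copies of a centred random vector in the unit ball of $\mathbb R^k$. All conditional means vanish, and the conditional distributions increase in the convex order. Our bound holds with a single constant for every $k$, every design and every law of $\varepsilon_i$, including discrete and singular laws.

Section 2 introduces the estimator and states the upper bounds. Section 3 gives lower bounds, including one that separates second-order from third-order dominance. Section 4 discusses what remains open. Proofs are in the appendices.

## 2 Isotonic distributional regression under convex orders

### 2.1 Preliminaries

Let $\mathcal Y\subset\mathbb R^k$ be compact, and let $\mathcal P$ be the class of probability measures on $\mathcal Y$. When $k=1$ we identify a measure with its cumulative distribution function (CDF).

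We write $F\le_{\rm cx}G$ if $\int\phi\,dF\le\int\phi\,dG$ for all convex $\phi:\mathbb R^k\to\mathbb R$. The orders $\le_{\rm icx}$ and $\le_{\rm icv}$ are defined in the same way, using the componentwise increasing functions that are convex or concave, respectively. Both are implied by the usual stochastic order. The symbol $\le_*$ stands for any one of the three orders.

The *energy score* (Gneiting and Raftery, 2007) is
$$
{\rm ES}(G,y)=\int|z-y|\,dG(z)-\frac12\iint|z-z'|\,dG(z)\,dG(z'),
$$
where $|\cdot|$ is the Euclidean norm. Its divergence is the expected excess score
$$
D(G,F)=\int\{{\rm ES}(G,y)-{\rm ES}(F,y)\}\,dF(y).
$$
For $k=1$ the energy score equals ${\rm CRPS}(G,y)=\int(G(z)-1\{y\le z\})^2dz$, and $D(G,F)=\int(G-F)^2dz$.

Let $g$ be a standard Gaussian vector in $\mathbb R^k$, and let $G^g$ be the image of $G$ under $y\mapsto g\cdot y$. Since $|y|=\sqrt{\pi/2}\;\mathbb E_g|g\cdot y|$,
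$$
{\rm ES}(G,y)=\sqrt{\pi/2}\;\mathbb E_g\,{\rm CRPS}(G^g,g\cdot y),\qquad
D(G,F)=\sqrt{\pi/2}\;\mathbb E_g\!\int(G^g-F^g)^2dz. \tag{1}
$$
Thus $D$ is a squared Hilbert space distance. By the Cramér–Wold theorem it vanishes only if $G=F$.

### 2.2 Existence, uniqueness and computation

Let $x_1,\dots,x_n$ belong to a partially ordered set $(\mathcal X,\preceq)$, with responses $Y_1,\dots,Y_n\in\mathcal Y$. A tuple $\mathbf G=(G_1,\dots,G_n)\in\mathcal P^n$ is *isotonic* if $x_i\preceq x_j$ implies $G_i\le_*G_j$. Denote the class of isotonic tuples by $\mathcal I_*$, and put
$$
S(\mathbf G)=\sum_{i=1}^n{\rm ES}(G_i,Y_i),\qquad D(\mathbf G,\mathbf F)=\sum_{i=1}^nD(G_i,F_i).
$$

**Theorem 2.1 (existence and uniqueness).** *The criterion $S$ has a unique minimizer $\hat{\mathbf F}$ over $\mathcal I_*$. If $k=1$ and $\mathcal Y$ is an interval, each $\hat F_i$ is supported on the responses and the two endpoints of $\mathcal Y$.*

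In the univariate case, let $z_0<\dots<z_m$ be these support points. The values $p_{ij}=\hat F_i(z_j)$ minimize
$$
\sum_{i}\sum_{j<m}(z_{j+1}-z_j)\,(p_{ij}-1\{Y_i\le z_j\})^2
$$
subject to $0\le p_{i0}\le\dots\le p_{i,m-1}\le1$ and linear order constraints. For the convex order and $x_i\preceq x_l$, these constraints read
$$
\sum_{j<s}(z_{j+1}-z_j)(p_{lj}-p_{ij})\ge0\quad(s=1,\dots,m),
$$
with equality for $s=m$. This is a convex quadratic program in $O(n^2)$ variables.

### 2.3 Rates of convergence

From now on the responses are independent, and $Y_i$ has law $F_i\in\mathcal P$. The tuple $\mathbf F$ need not be isotonic. Its approximation error is
$$
\mathcal A(\mathbf F)=\inf_{\mathbf H\in\mathcal I_*}\frac1nD(\mathbf H,\mathbf F).
$$
The *width* $w$ of the design is the size of a largest antichain in $\{x_1,\dots,x_n\}$. Ties among the covariate values are allowed, and a totally ordered design has $w=1$.

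**Theorem 2.2 (arbitrary partial orders).** *There is a universal constant $C$ such that, for every design of width $w$ and every $\mathbf F\in\mathcal P^n$,*
$$
\frac1n\,\mathbb E\,D(\hat{\mathbf F},\mathbf F)\le C\,\mathcal A(\mathbf F)+C\kappa\,{\rm diam}(\mathcal Y)\left(\frac{w\log(en/w)}{n}\right)^{2/3}.
$$
*Here $\kappa=1$ for the convex order, and $\kappa=k^{3/2}$ for the increasing convex and increasing concave orders.*

In particular, for fixed $\mathcal Y$ the risk tends to zero uniformly over the model whenever $w/n\to0$.

The width does not capture the geometry of the componentwise order, for which a faster rate is available.

**Definition 2.1 (regular design).** Let $n\ge2$ and $b\ge1$, and equip $[0,1)^d$ with the componentwise order. A design in $[0,1)^d$ is *$b$-regular* if every dyadic cube of volume $v\ge b\log(n)/n$ contains between $nv/b$ and $bnv$ design points.

The lattice $\{0,1/m,\dots,(m-1)/m\}^d$ is $2^d$-regular. By Chernoff's inequality and a union bound, a sample from a density with values in $[1/c,c]$ is $24c$-regular with probability at least $1-4/n^2$.

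**Theorem 2.3 (componentwise order).** *Let $d\ge2$. There is a constant $C=C(d,b)$ such that, for every $b$-regular design and every $\mathbf F\in\mathcal P^n$,*
$$
\frac1n\,\mathbb E\,D(\hat{\mathbf F},\mathbf F)\le C\,\mathcal A(\mathbf F)+C\kappa\,{\rm diam}(\mathcal Y)\left(\frac{\log n}{n}\right)^{2/(2d+1)}.
$$
*Here $\kappa=1$ for the convex order if the design has a greatest element, and $\kappa=k^{3/2}$ otherwise.*

The proofs in Appendix B work with probability levels instead of thresholds. On that scale the noise is a set of uniform random variables, whatever the conditional distributions may be. The order constraint becomes a monotonicity property of integrated quantile functions, through the conjugacy described by Ogryczak and Ruszczyński (2002).

The identity of Knight (1998) then splits the excess score into a nonnegative term and a linear term. We show that the first controls $D$. The second measures the cost of redistributing a uniform point cloud, with different prices in the covariate and probability directions. For one covariate this is a planar matching problem, which is the source of the logarithm in Theorem 2.2.

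### 2.4 Prediction

Let $\eta_n$ be the largest power of $1/2$ that does not exceed $n^{-2/(2d+1)}$. For $x\in[0,1)^d$, let $\hat F_x$ be the average of the fitted distributions in the dyadic cube of side $\eta_n$ that contains $x$. If that cube holds no training point, take any fixed member of $\mathcal P$.

**Corollary 2.4 (prediction).** *Let $d\ge1$ and $n\ge2$, and let $(X,Y),(X_1,Y_1),\dots,(X_n,Y_n)$ be independent and identically distributed. Suppose that $X$ has a density on $[0,1]^d$ with values in $[1/c,c]$. Suppose also that the conditional laws $F_x\in\mathcal P$, $x\in[0,1]^d$, increase in $\le_*$ along the componentwise order. Then*
$$
\mathbb E\,\{{\rm ES}(\hat F_X,Y)-{\rm ES}(F_X,Y)\}\le C(c,d,k)\,{\rm diam}(\mathcal Y)\,(\log n/n)^{2/(2d+1)}.
$$

## 3 Lower bounds

In this section $\mathcal Y=[0,1]$. For a given design, the minimax risk is
$$
\mathcal R_*=\inf_{\tilde{\mathbf F}}\ \sup_{\mathbf F\in\mathcal I_*}\ \frac1n\,\mathbb E\,D(\tilde{\mathbf F},\mathbf F),
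$$
where the infimum is over all estimators.

**Theorem 3.1 (minimax lower bounds).** *For each of the three orders the following hold, with $c>0$ a universal constant.*

*i) For every design of width $w$, $\mathcal R_*\ge c\,w/n$.*

*ii) If the design consists of $w$ mutually incomparable chains of $n/w$ distinct points each, then*
$$
\mathcal R_*\ge c\,(w/n)^{2/3}\{\log(en/w)\}^{1/3}.
$$

*iii) For every $b$-regular design in dimension $d\ge2$, $\mathcal R_*\ge c(d,b)\,n^{-2/(2d+1)}$, where $c(d,b)>0$.*

By part i), the condition $w/n\to0$ is necessary for any estimator to have vanishing worst-case risk. For a single covariate with distinct values, part ii) and Theorem 2.2 give
$$
c\,n^{-2/3}(\log n)^{1/3}\le\mathcal R_*\le C\,n^{-2/3}(\log n)^{2/3}\qquad(n\ge2). \tag{2}
$$
Hence passing from first-order to second-order dominance has a price, but only a logarithmic one.

The next step in the hierarchy is more expensive. Write $F\le_3G$ if $\int\phi\,dF\le\int\phi\,dG$ for all smooth $\phi$ with $\phi'''\ge0$. This order compares skewness at equal mean and variance. It implies third-order stochastic dominance, so the following bound holds for that order too.

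**Theorem 3.2 (third-order dominance).** *Let $x_1<\dots<x_n$. For all sufficiently large $n$, the minimax risk over the tuples that increase in $\le_3$ is at least $c\,n^{-1/2}$, with a universal $c>0$.*

## 4 Discussion

For bounded outcomes, score minimization under an order constraint extends from location to spread, and from scalars to vectors. With one covariate, the cost relative to IDR is logarithmic. Among the integer orders of stochastic dominance, the second is the last for which this is true.

The estimator requires the set $\mathcal Y$ as an input, and some restriction on the tails is needed. Given arbitrary laws $G_i$ on $[0,1]$, mix $G_i$ with mass $\epsilon$ at the point $2i/\epsilon$. The resulting sequence increases in $\le_{\rm icx}$, and its divergence from $\mathbf G$ vanishes as $\epsilon\to0$. Without a tail restriction, that constraint would not regularize the fit at all.

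Several questions remain open. We have not determined the exact power of the logarithm in (2), nor whether the logarithm in Theorem 2.3 is needed. For $k\ge2$ the estimator solves an infinite-dimensional convex program, for which we offer no efficient algorithm. Finally, our results concern the energy score. We do not claim the in-sample calibration and simultaneous optimality that IDR enjoys under the stochastic order.

## Appendix A. Proofs for Section 2.2

*Proof of Theorem 2.1.* The class $\mathcal I_*$ is nonempty, convex and weakly compact. The criterion $S$ is weakly continuous, and it is strictly convex by (1). Hence there is a unique minimizer.

For $k=1$, replace each fitted CDF by its average on each interval $[z_j,z_{j+1})$. This replaces $\int_{z_0}^z\hat F_i$ and $\int_z^{z_m}(1-\hat F_i)$ by their linear interpolants at the $z_j$, and it preserves the means. The three orders are characterized by pointwise inequalities between these integrals, together with equality of means for the convex order. So the new tuple is isotonic. By Jensen's inequality its score is no larger, and by uniqueness it equals $\hat{\mathbf F}$. ∎

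## Appendix B. Proofs for Sections 2.3 and 2.4

In Sections B.1 and B.3 the design is of one of two types:

- **(a)** $d=b=1$, $n$ is a power of two, and $x_i=(i-1)/n$;
- **(b)** $d\ge2$ and the design is $b$-regular.

Constants $C$ depend on $d$ and $b$ only, unless stated otherwise. The oscillation ${\rm osc}_Af$ is the supremum minus the infimum of $f$ on $A$.

### B.1 An inequality on the unit interval

Here all distributions live on $[0,1]$. For a tuple $\mathbf G$, let $Q_i^G$ be the quantile function of $G_i$, and put $L_i^G(q)=\int_0^qQ_i^G$. Let $V(\mathbf G)$ be the infimum of the numbers $v$ with the following property: for every $q$, the function $i\mapsto L_i^G(q)$ is a difference of two isotonic functions whose oscillations sum to at most $v$.

We identify a dyadic cube with the set $T$ of indices of the design points in it. The cubes of side $\eta$ fall into at most $d\eta^{1-d}$ diagonals. Along a diagonal, every point of one cube precedes every point of the next, so the oscillations of an isotonic function add up to at most its total oscillation. Therefore, if $n\eta^d\ge b\log n$,
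$$
\sum_{T\text{ of side }\eta}|T|\,{\rm osc}_T\,L^G(q)\le db\,n\eta\,V(\mathbf G)\qquad\text{for all }q. \tag{3}
$$

**Proposition B.1.** *Let $n\ge2$, and let $\eta\le\delta\le1$ be powers of $1/2$ such that $\ell:=n\eta^d\delta/b\ge40\log n$. For every fixed tuple $\mathbf H$,*
$$
\mathbb E\,\sup_{\mathbf G}\Big[\tfrac1{100}D(\mathbf G,\mathbf H)-S(\mathbf G)+S(\mathbf H)-Cn\eta\{V(\mathbf G)+V(\mathbf H)\}\Big]_+\le C\{n\delta^2+D(\mathbf H,\mathbf F)\},
$$
*where the supremum is over all tuples of distributions on $[0,1]$.*

*Proof.* We may assume that $Y_i=Q_i^F(U_i)$, with $U_1,\dots,U_n$ independent and uniform. Abbreviate $D=D(\mathbf G,\mathbf H)$ and $V=V(\mathbf G)+V(\mathbf H)$, and put $\Phi_i=L_i^G-L_i^H$.

A *rectangle* is a set $R=T\times I$, where $T$ is a dyadic cube of volume at least $1/n$ and $I\subset[0,1)$ is a dyadic interval. Its area is $a(R)=|T||I|$, and its count is $N(R)=\#\{i\in T:U_i\in I\}$. Let $\Omega$ be the event that
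$$
|N(R)-a(R)|\le\tfrac12\sqrt{\ell\,a(R)}\qquad\text{whenever }a(R)\ge\ell. \tag{4}
$$
There are at most $4n^2$ such rectangles, so Bernstein's inequality gives $\mathbb P(\Omega^c)\le8n^2e^{-\ell/10}\le8/n^2$. Note that (4) implies $a(R)/2\le N(R)\le3a(R)/2$. Steps 2 to 5 take place on $\Omega$.

*Step 1: decomposition of the score.* Recall that
$$
{\rm CRPS}(G,y)=2\int_0^1\{(Q^G(q)-y)_+-q\,(Q^G(q)-y)\}\,dq.
$$
We have $Q_i^F(q)\ge Y_i$ for $q>U_i$ and $Q_i^F(q)\le Y_i$ for $q<U_i$. Hence the integrand for $G_i$ minus the integrand for $F_i$ equals
$$
(1\{q>U_i\}-q)(Q_i^G-Q_i^F)(q)+1\{q>U_i\}(Y_i-Q_i^G(q))_++1\{q<U_i\}(Q_i^G(q)-Y_i)_+ .
$$
Let $B(\mathbf G)\ge0$ be the integral of the last two terms, summed over $i$. For functions $\Psi_1,\dots,\Psi_n$ on $[0,1]$, put $Z(\Psi)=\sum_i\{\Psi_i(U_i)-\int_0^1\Psi_i\}$. Integration by parts gives
$$
\tfrac12\{S(\mathbf G)-S(\mathbf F)\}=B(\mathbf G)-Z(L^G-L^F).
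$$
Consequently,
$$
\tfrac12\{S(\mathbf G)-S(\mathbf H)\}=B(\mathbf G)-B(\mathbf H)-Z(\Phi),\qquad\mathbb E\,B(\mathbf H)=\tfrac12D(\mathbf H,\mathbf F). \tag{5}
$$

*Step 2: the nonnegative term.* We claim that
$$
B(\mathbf G)+B(\mathbf H)\ge D/192-n\delta^2-Cn\eta V. \tag{6}
$$
Since $u_++v_+\ge(u+v)_+$, the left side is at least
$$
\sum_i\int_0^{\min(U_i,1-U_i)}\Big\{\big(Q_i^H(U_i-r)-Q_i^G(U_i+r)\big)_++\big(Q_i^G(U_i-r)-Q_i^H(U_i+r)\big)_+\Big\}dr. \tag{7}
$$

Fix $\rho=2^s\delta\le1$ with $s\ge0$. Let $I_j=[(j-1)\rho,j\rho)$, and let $\bar Q_{i,j}^G$ be the average of $Q_i^G$ over $I_j$. For $3\le j\le1/\rho-2$ define
$$
h_j(i)=(\bar Q^H_{i,j-2}-\bar Q^G_{i,j+2})_++(\bar Q^G_{i,j-2}-\bar Q^H_{i,j+2})_+ .
$$
If $U_i\in I_j$ and $\rho/2<r\le\rho$, the integrand in (7) is at least $h_j(i)$.

Use the cubes $T$ of side $\eta_s=\eta2^{-\lfloor s/d\rfloor}$, for which $a(T\times I_j)\ge\ell$. Each average $\bar Q$ is a difference of two values of $L$, divided by $\rho$. So (3) and (4) give
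$$
\sum_ih_j(i)1\{U_i\in I_j\}\ge\frac\rho2\sum_T|T|\min_Th_j\ge\frac\rho2\sum_ih_j(i)-2db\,n\eta_sV .
$$

Suppose that $H_i(z)\le(j-3)\rho$ and $G_i(z)\ge(j+2)\rho$. Then $\bar Q^G_{i,j+2}\le z\le\bar Q^H_{i,j-2}$. The same holds with $G$ and $H$ interchanged. Hence $h_j(i)$ is at least the measure of the set of $z$ for which $[(j-3)\rho,(j+2)\rho]$ lies between $G_i(z)$ and $H_i(z)$. With $e_i=|G_i-H_i|$, this yields
$$
\rho\sum_jh_j(i)\ge\int_0^1(e_i(z)-6\rho)_+\,dz.
$$
Thus the range $\rho/2<r\le\rho$ contributes at least
$$
\frac\rho4\sum_i\int_0^1(e_i-6\rho)_+\,dz-db\,n\eta_sV
$$
to (7). Now sum over $s$, using $\sum_s\eta_s\le2d\eta$. If $e\ge12\delta$, some admissible $\rho$ lies in $(e/24,e/12]$, and then $\rho(e-6\rho)/4\ge e^2/192$. If $e<12\delta$, then $e^2/192\le\delta^2$. This proves (6).

*Step 3: reduction of the linear term to cell averages.* Write $\|\Psi\|_1=\sum_i\int_0^1|\Psi_i|$, so that
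$$
\|\Phi'\|_1=\sum_i\int_0^1|G_i-H_i|\,dz\le\sqrt{nD}. \tag{8}
$$
Let $E_s$ be the operator that averages over the rectangles whose cube has side $2^s\eta$ and whose interval has length $2^s\delta$. We call the rectangles with $s=0$ *cells*.

Take $\rho=\delta$ in the notation of Step 2, with the conventions $\bar Q_{i,0}=0$ and $\bar Q_{i,1/\delta+1}=1$. Quantile functions are increasing, so on $I_j$ the function $\Phi_i$ differs from its chord by at most
$$
\gamma_j(i)=\delta\,(\bar Q^G_{i,j+1}-\bar Q^G_{i,j-1}+\bar Q^H_{i,j+1}-\bar Q^H_{i,j-1}).
$$
Telescoping gives $\sum_j\gamma_j(i)\le4\delta$. For a cell $T\times I_j$ it follows that
$$
{\rm osc}_{T\times I_j}\Phi\le\frac1{|T|}\sum_{i\in T}\Big\{2\gamma_j(i)+\int_{I_j}|\Phi_i'|\Big\}+2\,{\rm osc}_T\gamma_j+{\rm osc}_T\Phi((j-1)\delta)+{\rm osc}_T\Phi(j\delta).
$$
Up to a constant, $\gamma_j$ is a signed sum of at most eight values of $L^G$ and $L^H$. So (3) applies to all three oscillations on the right. Each cell has count at most $\frac32\delta|T|$, and summing over the cells gives
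$$
|Z(\Phi-E_0\Phi)|\le C\,(n\delta^2+\delta\|\Phi'\|_1+n\eta V). \tag{9}
$$

*Step 4: designs of type (b).* When $2^s\delta=1$, the function $E_s\Phi$ does not depend on $q$, so $Z(E_s\Phi)=0$. Averaging separately over $i$ and over $q$, and using (3), we find
$$
\|\Phi-E_s\Phi\|_1\le C2^s(n\eta V+\delta\|\Phi'\|_1).
$$
The rectangles of level $s$ have area at least $2^{s(d+1)}\ell$. By (4),
$$
|Z(E_s\Phi-E_{s+1}\Phi)|\le2^{-s(d+1)/2}\,\|\Phi-E_{s+1}\Phi\|_1 .
$$
Since $d\ge2$, the sum over $s$ converges, and
$$
|Z(E_0\Phi)|\le C\,(n\eta V+\delta\|\Phi'\|_1). \tag{10}
$$

*Step 5: designs of type (a).* Lemma B.2 below provides random functions $\alpha_i$ and $\beta_i$, which do not depend on $\Phi$, such that
$$
Z(E_0\Phi)=\sum_{i<n}\int_0^1\beta_i\,(\Phi_i-\Phi_{i+1})\,dq-\sum_i\int_0^1\alpha_i\,\Phi_i'\,dq, \tag{11}
$$
$$
\sup_{i,q}|\beta_i(q)|\le Cn\eta\ \text{ on }\Omega,\qquad\sup_{i,q}\mathbb E\,[\alpha_i(q)^41_\Omega]\le C\delta^4. \tag{12}
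$$
The first sum in (11) is at most $Cn\eta V$ in absolute value. For the second, use
$$
\Phi_i'(q)=\int_0^1(1\{G_i(z)<q\}-1\{H_i(z)<q\})\,dz.
$$
It shows that $\int|\alpha_i\Phi_i'|$ is at most the integral of $|\alpha_i(q)|$ over the pairs $(z,q)$ with $q$ between $G_i(z)$ and $H_i(z)$.

Put $u=|q-H_i(z)|$. For $0<\epsilon\le1$,
$$
|\alpha|\le\epsilon u+\epsilon^{-3}\min(|\alpha|,\alpha^4/u^3).
$$
Hence the second sum in (11) is at most $\epsilon D+\epsilon^{-3}W$ in absolute value, where
$$
W=1_\Omega\sum_i\int_0^1\!\!\int_0^1\min\{|\alpha_i(q)|,\ \alpha_i(q)^4/|q-H_i(z)|^3\}\,dq\,dz .
$$
The variable $W$ does not depend on $\mathbf G$. By (12),
$$
\mathbb EW\le Cn\int_0^\infty\min(\delta,\delta^4/u^3)\,du\le Cn\delta^2.
$$
For designs of type (b), put $W=0$.

*Step 6: conclusion.* Combine (8), (9), (10) and Step 5, with $\epsilon$ small and with Young's inequality applied to $\delta\sqrt{nD}$. On $\Omega$,
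$$
|Z(\Phi)|\le(\tfrac1{192}-\tfrac1{200})D+C(n\delta^2+n\eta V+W).
$$
By (5) and (6), the supremum in the proposition is at most $4B(\mathbf H)+C(n\delta^2+W)$ on $\Omega$. Off $\Omega$ it is at most $2n$, and $2n\,\mathbb P(\Omega^c)\le16/n\le n\delta^2$ because $\delta\ge\ell/n$. Taking expectations completes the proof. ∎

### B.2 A flow lemma

The next lemma is an analogue, for flows, of the matching theorems of Shor (1991) and Talagrand (1994), in which one coordinate is controlled uniformly and the other on average. Our proof uses the recursive bisection of Ajtai et al. (1984), with a rule that adapts the shape of the rectangles.

**Lemma B.2.** *For a design of type (a), and under the conditions of Proposition B.1, there are functions $\alpha_i,\beta_i$, determined by $U_1,\dots,U_n$, that satisfy (12), and satisfy (11) for all Lipschitz $\Phi_1,\dots,\Phi_n$.*

*Proof.* Put $\tau=n\eta$ and $A=\tau/\delta\le n$. Then $\ell A=\tau^2$ and $\ell/A=\delta^2$. Define the density of a rectangle as $N(R)/a(R)$. If $f$ is the function that equals the density on each cell, then
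$$
Z(E_0\Phi)=\sum_i\int(f_i-1)\Phi_i.
$$

*Increments.* We start from the rectangles $T\times[0,1)$ with $|T|=A$, which have density one, and bisect until we reach the cells. When $R=T\times I$ is bisected, let $\xi$ be the count in its first half minus the count in its second half. The density changes by $\xi/a(R)$ on the first half and by $-\xi/a(R)$ on the second.

- If $T$ is halved, add to $\beta$ the partial sums in $i$ of this change. The increment is supported on $R$, constant in $q\in I$, and bounded by $|\xi|/(2|I|)$. Its slope in $i$ has absolute value $|\xi|/(|I||T|)$.
- If $I$ is halved, add to $\alpha$ the primitive in $q$ of this change. The increment is supported on $R$ and bounded by $|\xi|/(2|T|)$.

Summation and integration by parts give (11), whatever the order of the bisections.

*The rule.* There are $\log_2(1/\delta)\le\ell$ rounds. Each rectangle carries a *stage* $j$, which is initially zero. It also carries a *running sum*, which is the sum of the increments of $\beta$ made by its ancestors during the current stage.

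In each round we halve $T$, and then treat each of the two halves separately.

- If the running sum is at most $4\tau2^{-j/2}$ in absolute value throughout that half, we halve $I$ as well.
- Otherwise we leave $I$ intact, raise the stage by one, and reset the running sum to zero.

After the last round $|T|=\tau$, and we halve $I$ until $|I|=\delta$.

At the start of a round in stage $j$ we have $|T|/|I|=A2^{-j}$. If both halves satisfy the inequality in (4), then $|\xi|\le\sqrt{\ell a(R)}$, that is,
$$
|\xi|/|I|\le\tau2^{-j/2}. \tag{13}
$$
On $\Omega$, stage $j$ therefore contributes at most $5\tau2^{-j/2}$ to $|\beta|$ at any point. Summing over $j$ gives the first part of (12).

*The fourth moment.* Fix a point $p=(i,q)$, and let $R_0\supset R_1\supset\cdots$ be the successive rectangles that contain it. Let $\mathcal F_t$ be generated by $R_0,\dots,R_t$ and their counts. The stage, the running sum on $R_t$ and the direction of the next bisection are all $\mathcal F_t$-measurable.

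Write $R_t=T\times I$. The counts of $R_0,\dots,R_t$ are unchanged if we permute the $U_l$ with $l\in T$, or if we move one such $U_l$ within $I$. So, given $\mathcal F_t$, the next $\xi$ is a sum of $N=N(R_t)$ random signs. These are independent if $I$ is halved, and they are drawn without replacement from a balanced population if $T$ is halved. Sampling without replacement does not increase the expectation of a convex function of the sum (Hoeffding, 1963, Theorem 4). In both cases, therefore,
$$
\mathbb E(\xi\mid\mathcal F_t)=0,\qquad\mathbb E(\xi^2\mid\mathcal F_t)\le N,\qquad\mathbb E(\xi^4\mid\mathcal F_t)\le3N^2 .
$$

Stop at the first $t$ for which $R_t$ or its sibling violates (4). On $\Omega$ this never happens. Before stopping, $N\le2a(R_t)$.

In stage $j$, each increment of $\beta(p)$ has conditional variance at most $A2^{-j}/2$. Given the history at the start of the stage, the stopped running sum at $p$ is thus a martingale with variance at most $\ell A2^{-j}/2=\tau^22^{-j}/2$.

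Before stopping, (13) shows that the increments in the running sum oscillate on $R_t$ by at most $\frac12,\frac14,\dots$ times $\tau2^{-j/2}$, counting backwards from the latest. So the stage can only be raised if the running sum at $p$ exceeds $3\tau2^{-j/2}$ in absolute value. By Doob's inequality this has conditional probability at most $1/18$. If $J$ is the highest stage reached before stopping, then $\mathbb P(J\ge j)\le18^{-j}$, and hence $\mathbb E\,4^J\le2$.

Whenever $I$ is halved in stage $j$, we have $|I|/|T|\le2^{j+1}/A$. The increment of $\alpha(p)$ then has conditional fourth moment at most
$$
\frac{3N^2}{16|T|^4}\le\frac{3\cdot4^j}{A^2}.
$$
The stopped version of $\alpha(p)$ is therefore a sum of at most $2\ell$ martingale differences $\zeta_t$ with $\mathbb E\zeta_t^4\le6/A^2$. Burkholder's (1973) inequality $\mathbb E(\sum\zeta_t)^4\le C\,\mathbb E(\sum\zeta_t^2)^2$ gives
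$$
\mathbb E\,[\alpha(p)^41_\Omega]\le C\ell^2/A^2=C\delta^4. \qquad ∎
$$

### B.3 From the unit interval to $\mathbb R^k$

After translation and scaling, $0\in\mathcal Y$ and ${\rm diam}(\mathcal Y)=1$. Put $r=\{\log(en)/n\}^{1/(2d+1)}$, and let $\kappa$ be as in Theorem 2.3.

**Proposition B.3.** *For a design of type (a) or (b), and every $\mathbf H\in\mathcal I_*$,*
$$
\mathbb E\,\sup_{\mathbf G\in\mathcal I_*}\Big[\tfrac1{100}D(\mathbf G,\mathbf H)-S(\mathbf G)+S(\mathbf H)\Big]\le C\{\kappa nr^2+D(\mathbf H,\mathbf F)\}.
$$

*Proof.* The bracket is at most $2n$, so we may assume that $n$ exceeds a constant depending on $d$ and $b$.

Fix $g$ in (1), and cut the real line into windows $[m,m+1]$, $m\in\mathbb Z$. Let $m^*$ be the distance of the window from zero. The contribution of a window to the CRPS, or to its divergence, is the corresponding quantity for the clipped variable $\min\{(g\cdot y-m)_+,1\}$. Write $\mathbf G^{g,m}$ for the tuple of laws of this variable. We bound $V(\mathbf G^{g,m})$, and then apply Proposition B.1 window by window.

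*The variation in a window.* Consider the orders $\le_{\rm cx}$ and $\le_{\rm icx}$, and define
$$
P_i(z)=\int\Big\{(z-g\cdot y)_++\sum_{j=1}^k|g_j|\,y_j\Big\}\,dG_i(y).
$$
The integrand is increasing and convex in $y$, so $P_i(z)$ is isotonic in $i$. The integrated quantile function of $G_i^{g,m}$ is
$$
\int_0^1(q-G_i^g(m+u))_+\,du=P_i(m)-\min_{0\le u\le1}\{P_i(m+u)-qu\}.
$$
Both terms on the right are isotonic in $i$. Hence
$$
V(\mathbf G^{g,m})\le2\max_{z\in[m,m+1]}\ {\rm osc}_i\,P_i(z).
$$
For $\le_{\rm icv}$, change the sign of the linear term in $P_i$. Then $-P_i(z)$ is isotonic, and the same bound follows.

The integrand is $2|g|$-Lipschitz, and the clipped variable is constant if $m^*>|g|$. So in all cases
$$
V(\mathbf G^{g,m})\le4|g|\,1\{m^*\le|g|\}.
$$

Now suppose that the order is $\le_{\rm cx}$ and that the design has a greatest element, with index $n$. All $G_i$ then have the same mean. Up to a term that does not depend on $i$, the function $P_i(z)$ equals $\int(z-g\cdot y)_+dG_i$, and it also equals $\int(g\cdot y-z)_+dG_i$. Both integrals are nonnegative and largest at $i=n$. Using the first for $z\le0$ and the second for $z\ge0$, we get
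$$
V(\mathbf G^{g,m})\le2\int(|g\cdot y|-m^*)_+\,dG_n(y).
$$
For each $y\in\mathcal Y$, the variable $g\cdot y$ is Gaussian with variance at most one. In either case, therefore,
$$
\sup_{\mathbf G\in\mathcal I_*}\ \mathbb E_g\sum_m(1+m^*)\,V(\mathbf G^{g,m})\le C\kappa. \tag{14}
$$

*Summation over windows.* Let $M=\lceil2\sqrt{\log n}\rceil$. For the windows in $[-M,M]$, choose powers of $1/2$ such that
$$
\frac r{2(1+m^*)}<\delta_m\le\frac r{1+m^*},\qquad80b\,r^2(1+m^*)\le\eta_m<160b\,r^2(1+m^*).
$$
Then $n\eta_m^d\delta_m/b\ge40\log n$, and $\eta_m\le\delta_m$ for large $n$. Apply Proposition B.1 to each window, sum over $m$, and integrate over $g$. The penalty terms total at most $C\kappa nr^2$ by (14), uniformly in $\mathbf G$. The right sides total at most $C\{nr^2+D(\mathbf H,\mathbf F)\}$.

For $|z|>M$, write $\iota=1\{g\cdot Y_i\le z\}$ and use
$$
\tfrac12(G_i^g-H_i^g)^2-(G_i^g-\iota)^2+(H_i^g-\iota)^2\le2(H_i^g-\iota)^2 .
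$$
The right side does not depend on $\mathbf G$. By the Gaussian tail bound, its expected integral over $|z|>M$ is at most $Ce^{-M^2/2}\le C/n^2$. Adding these contributions proves the claim. ∎

### B.4 Proofs of the main results

*Proof of Theorem 2.3.* For $\mathbf H\in\mathcal I_*$ we have $S(\hat{\mathbf F})\le S(\mathbf H)$. So Proposition B.3 bounds $\mathbb E\,D(\hat{\mathbf F},\mathbf H)/100$. Now use $D(\hat{\mathbf F},\mathbf F)\le2D(\hat{\mathbf F},\mathbf H)+2D(\mathbf H,\mathbf F)$, and take the infimum over $\mathbf H$. ∎

*Proof of Theorem 2.2.* A finite partially ordered set of width $w$ is a union of $w$ chains (Dilworth, 1950). Partition the indices accordingly, with chain sizes $n_1,\dots,n_w$. Split each chain further into pieces whose sizes are distinct powers of two.

On each piece, listed in increasing order, a member of $\mathcal I_*$ is isotonic for a design of type (a). Both $S$ and $D$ are additive, so we may sum Proposition B.3 over the pieces. The terms $nr^2$ add up to at most
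$$
C\sum_{j=1}^wn_j^{1/3}\{\log(en_j)\}^{2/3}\le Cw\,(n/w)^{1/3}\{\log(en/w)\}^{2/3}.
$$
The last step uses concavity of $u^{1/3}\{\log(eu)\}^{2/3}$, which is a weighted geometric mean of concave functions. Conclude as in the preceding proof. ∎

*Proof of Corollary 2.4.* Here constants depend on $c$, $d$ and $k$. We may assume that $n$ is large, and we condition on a $24c$-regular design. By symmetry it suffices to treat $\le_{\rm cx}$ and $\le_{\rm icx}$. Let
$$
\Gamma(F,G)=\iint\Big\{|y-y'|+\sum_j(y_j+y_j')\Big\}\,dF(y)\,dG(y').
$$
Then $D(F,G)=\Gamma(F,G)-\frac12\Gamma(F,F)-\frac12\Gamma(G,G)$. The integrand is increasing and convex in each argument. Hence $h(x)=\frac12\Gamma(F_x,F_x)$ is bounded and isotonic, and
$$
D(F_x,F_{x'})\le h(x')-h(x)\qquad\text{for }x\preceq x'.
$$

Let $x$ lie in a cube $T$ of side $\eta_n$, with lower corner $t^-$ and upper corner $t^+$. Convexity of $D$, and comparison through $F_{t^-}$, give
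$$
D(\hat F_x,F_x)\le\frac3{|T|}\sum_{i\in T}D(\hat F_i,F_{X_i})+6\{h(t^+)-h(t^-)\}.
$$
Integrate over $x$. The cube has probability at most $C|T|/n$, so Theorem 2.2 or 2.3 controls the first term. Telescoping along diagonals bounds the second by $C\eta_n$. ∎

## Appendix C. Proofs for Section 3

We use Assouad's lemma (Tsybakov, 2009, Theorem 2.12) in the following form. Suppose that the model contains the tuples $\mathbf F^0+\sum_R\omega_Re_R$, for all signs $\omega_R=\pm1$, where the $e_R$ are orthogonal with respect to $\|e\|^2=\sum_i\int e_i(z)^2dz$. Suppose also that changing one sign changes the law of the data by Kullback–Leibler divergence at most one. Then the minimax risk is at least $c\,n^{-1}\sum_R\|e_R\|^2$.

We work on $[-1,2]$, which affects constants only. Let $\nu_0$ be uniform on $\{0,1\}$, let $\nu_1$ be uniform on $\{-1,2\}$, and put $\nu_\theta=(1-\theta)\nu_0+\theta\nu_1$. These laws increase with $\theta$ in the convex order.

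For Theorem 3.1 we construct tuples that increase in $\le_{\rm cx}$, and hence in $\le_{\rm icx}$. Replacing $\theta$ by $1-\theta$ makes them decrease in $\le_{\rm cx}$, and hence increase in $\le_{\rm icv}$.

*Proof of Theorem 3.1 i).* Take an antichain of size $w$, and let $F_i=\nu_{\theta_i}$. Put $\theta_i=1$ if $x_i$ lies strictly above an element of the antichain. At an element of the antichain that occurs $m$ times in the design, put $\theta_i=\frac12\pm\frac1{6\sqrt m}$. Put $\theta_i=0$ elsewhere. Changing a sign has Kullback–Leibler divergence at most one, and each of the $w$ directions has squared norm at least $c$. ∎

*A common construction.* Rescaling a Daubechies (1988) wavelet gives a continuously differentiable function $\psi$ supported in $[0,1]$, with $|\psi|\le1$, $|\psi'|\le1$ and two vanishing moments. Its copies $\psi_I(z)=\psi((z-\min I)/|I|)$ on dyadic intervals $I$ are orthogonal, and $\int\psi_I^2=c|I|$. The first and second primitives of $\psi_I$ are supported in $I$, and they are bounded by $|I|$ and $|I|^2$, respectively.

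Let $\lambda$ be the uniform law on $[0,1]$. We use the CDFs
$$
F_i(z)=\tfrac12\lambda(z)+\tfrac12\nu_{\theta_i}(z)+h\sum_{R=T\times I}\omega_R\,\Lambda_T(i)\,\psi_I(z). \tag{15}
$$
Here $I$ runs over all dyadic intervals of certain lengths. For each length the index sets $T$ are disjoint, and $0\le\Lambda_T\le1$ vanishes outside $T$. The directions in (15) are then orthogonal. We require
$$
\sum_{\text{lengths}}\frac h{|I|}\le\frac14,\qquad\frac{16h^2|T|}{|I|}\le1. \tag{16}
$$
The first condition ensures that the continuous part of $F_i$ has density at least $1/4$ on $[0,1]$. Bounding Kullback–Leibler divergence by $\chi^2$ divergence, the second then gives the hypothesis of Assouad's lemma.

All $F_i$ have mean $1/2$. Outside $[0,1]$, the function $\int_{-\infty}^zF_i$ increases with $\theta_i$. On $[0,1]$ it equals a function of $z$ alone plus
$$
\frac{\theta_i}4+h\sum_R\omega_R\,\Lambda_T(i)\int_0^z\psi_I . \tag{17}
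$$
So the tuple increases in the convex order if both $\theta_i$ and (17) are isotonic.

*Proof of Theorem 3.1 ii).* If $n/w$ is bounded, part i) suffices. Otherwise we use the following construction on each chain, with separate signs, so we may take $w=1$ and $n$ large.

Let $J=\lfloor\frac14\log_2n\rfloor$, let $K$ be the largest power of two not exceeding $(nJ)^{2/3}$, and put
$$
h=\frac K{4nJ},\qquad\theta_i=\frac in.$$
Use the lengths $|I|=2^{-j}$, $j=1,\dots,J$. For each of them, let $T$ run over as many consecutive blocks $\{s+1,\dots,s+K|I|\}$ as fit into $\{1,\dots,n\}$. On such a block put $\Lambda_T(i)=\min(i-s,\,s+|T|-i)/|T|$.

The first condition in (16) holds for large $n$, since $2h2^J\to0$. The second holds because $16h^2K=K^3/(nJ)^2\le1$. From $i$ to $i+1$, the sum in (17) changes by at most $Jh/K=1/(4n)$, so (17) is isotonic.

Each length contributes at least $cnh^2$ to $\sum_R\|e_R\|^2$. The minimax risk is therefore at least $cJh^2\ge c'n^{-2/3}J^{1/3}$. ∎

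*Proof of Theorem 3.1 iii).* By part i) we may assume that $n$ is large. Let $\delta$ be the largest power of $1/2$ with $(2d)^db\,n\delta^{2d+1}\le1$, and let $\eta\in[d\delta^2,2d\delta^2)$ be a power of $1/2$.

Use the single length $|I|=\delta$, the amplitude $h=\delta/4$, and the cubes $T$ of side $\eta$. Let $\theta_i$ be the mean of the coordinates of $x_i$. Put $\Lambda_T(i)=\prod_j\min(u_j,1-u_j)$, where $u\in[0,1]^d$ is the relative position of $x_i$ in its cube.

Conditions (16) hold, because $\delta|T|\le\delta bn\eta^d\le1$. As a function of the covariate, the sum in (17) is Lipschitz in each coordinate with constant $h\delta/\eta\le1/(4d)$. So (17) is isotonic.

For large $n$, regularity applies to the cubes of side $\eta/4$, and hence $\sum_i\Lambda_T(i)^2\ge c(d,b)|T|$. The minimax risk is thus at least $c(d,b)h^2$, which has order $n^{-2/(2d+1)}$. ∎

*Proof of Theorem 3.2.* In (15), let $\nu_0$ now have masses $\frac14,\frac34$ at $-1,1$, and let $\nu_1$ have masses $\frac34,\frac14$ at $0,2$. Then $4(\nu_1-\nu_0)$ is a third difference, so
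$$
\int\phi\,d(\nu_1-\nu_0)=\frac14\int\phi'''(z)\,\sigma(z)\,dz.
$$
Here $\sigma\ge0$ is the quadratic B-spline with knots $-1,0,1,2$, and $\sigma\ge\frac12$ on $[0,1]$.

Let $\delta$ be the largest power of $1/2$ with $4n\delta^4\le1$. Take $|I|=\delta$, $h=\delta/4$ and $\theta_i=i/n$. Use consecutive blocks of size $|T|=1/\delta$, with $\Lambda_T$ as in the proof of part ii). Conditions (16) hold.

Three integrations by parts give $|\int\phi\,\psi_I'|\le\delta^2\int_I\phi'''$ whenever $\phi'''\ge0$. For such $\phi$,
$$
\int\phi\,d(F_{i+1}-F_i)\ge\Big(\frac1{16n}-\frac{h\delta^2}{|T|}\Big)\int_0^1\phi'''=\Big(\frac1{16n}-\frac{\delta^4}4\Big)\int_0^1\phi'''\ge0 .
$$
So every tuple in the family increases in $\le_3$, and the minimax risk is at least $ch^2\ge c'n^{-1/2}$. ∎
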